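# The Spectrum of the Marginalized Edit Kernel, with Exact Learning Curves for Regular Languages

Claude

*Autonomous unpublished manuscript*

> **Abstract.** The marginalized edit kernel of Bellet et al. compares two strings through all the strings into which a learned transducer may edit them. We ask what the principal components of this infinite feature space are, and we find them in closed form. For every memoryless transducer and every memoryless source, the eigenvalues are products of numbers read off one matrix of size $|\Sigma|+1$, and each eigenfunction is a sum over edit scripts. From this we obtain, up to constant factors, the learning curve of principal component regression on every regular language. On strings of mean length $\ell$, this method needs $e^{\Omega(\ell)}$ examples whatever the target. After a reweighting of the features, it needs polynomially many if the terminal components of the minimal automaton are synchronizing, and $\ell^{\Theta(\ell)}$ otherwise.

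## 1 Introduction

Edit models adapt well to a task, but turning them into valid kernels is delicate. Bellet et al. (2010) and Bellet (2012, Chapter 4) do so by setting

$$K_e(x,x')=\sum_{s\in\Sigma^*}p_e(s|x)\,p_e(s|x'),$$

where $p_e$ is a learned edit probability. They show how to evaluate the sum and compare its infinite-dimensional feature space to that of the Gaussian kernel. The thesis notes that generalization guarantees are hard to obtain for $K_e$, and turns to a simpler similarity.

The comparison raises a question. Under Gaussian inputs, the Gaussian kernel has explicit eigenvalues and eigenfunctions (Zhu et al., 1998), which tell us which targets it learns and how fast. *What are the eigenvalues and eigenfunctions of the edit kernel, and which languages do they make easy to learn?*

The usual method diagonalizes one coordinate at a time, and it fails once insertions and deletions move the coordinates. Amin et al. (2025) give conditions for alignment kernels to be universal, but universality yields no rate. Even-Zohar et al. (2020) diagonalize the limiting covariance of counts of bounded-length subsequences, without an edit model. On a one-letter alphabet, the problem is close to that of linear birth and death chains, solved by Karlin and McGregor (1958). To our knowledge, no spectrum was known for a learned edit kernel.

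In this work, we answer the question for memoryless transducers and sources.

1. We give the full Mercer decomposition (Theorem 2). The eigenvalues follow a power law with an explicit exponent $\alpha$, unlike those of the Gaussian kernel.
2. We compute a smoothness exponent $\beta$ for each regular language and deduce its learning curve, logarithmic factor included (Theorem 7). Such exponents are usually taken as assumptions (Caponnetto and De Vito, 2007).
3. We show that on long strings, reweighting the features reduces the sample size from exponential to polynomial for a class of regular languages that we characterize exactly (Theorem 9).

The algebra comes from operator theory. Our orthogonal matrices belong to the representation of $U(m,1)$ on Fock space due to Voiculescu (1985); see also Popescu (2008). Spectra made of products of eigenvalues are known for noncommutative composition operators (Popescu, 2010). Le (2012) diagonalizes weighted composition operators in commuting variables by moving a fixed point to the origin, and Theorem 2 follows that plan. The link we add is that edit transducers are operators of this kind.

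Section 2 sets the notation and Section 3 diagonalizes the kernel. Sections 4 and 5 treat learning curves and long strings. Section 6 gives an example and the limits of the analysis, and Section 7 concludes. Technical proofs are in the appendix.

## 2 Definitions and Notations

Let $\Sigma=\{1,\dots,m\}$ with $m\ge2$, and let $\varnothing$ be the empty string. For numbers or matrices $z_1,\dots,z_m$ and a string $x$, we write $z_x=z_{x_1}\cdots z_{x_{|x|}}$. The relation $u\asymp v$ means that $u/v$ stays between two positive constants.

**Transducer.** A memoryless conditional transducer (Oncina and Sebban, 2006) has insertion probabilities $\iota_b$, deletion probabilities $d_a$, substitution probabilities $S_{ab}$ (including $a=b$) and a termination probability $\gamma>0$. They satisfy

$$\sum_b\iota_b=1-\gamma,\qquad d_a+\sum_bS_{ab}=\gamma .$$

An edit script is a left-to-right sequence of operations, and its weight is the product of their weights. Then $p_e(s|x)$ is $\gamma$ times the total weight of the scripts from $x$ to $s$.

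**Source.** Strings are drawn from $\mu(x)=\pi_0\pi_x$, where $\pi_0,\dots,\pi_m$ are positive and sum to 1. We put $\pi=(\pi_1,\dots,\pi_m)$, $p=1-\pi_0$, $\bar\pi=\pi/p$ and $\ell=1/\pi_0$. The mean length is $\ell-1$. Summing over the $|s|+1$ deleted blocks shows that the edited string has law $\nu(s)=\nu_0\nu_s$, where

$$\nu_0=\frac{\gamma\pi_0}{1-\pi^Td},\qquad \nu_b=\frac{\iota_b+(S^T\pi)_b}{1-\pi^Td}. \tag{1}$$

**Kernels.** Besides $K_e$, we study the reweighted kernel

$$K_\nu(x,x')=\sum_s\frac{p_e(s|x)\,p_e(s|x')}{\nu(s)},$$

defined when all $\nu_b>0$. It is the classical marginalized kernel $\sum_s\Pr[x|s]\Pr[x'|s]\nu(s)$ divided by $\mu(x)\mu(x')$.

We write $K$ for either kernel. It gives $s$ the weight $\omega_0\omega_s$, where $\omega_i=1$ for $K_e$ and $\omega_i=1/\nu_i$ for $K_\nu$. In both cases $\omega_i\nu_i\le1$ for $0\le i\le m$. The associated operator on $L^2(\mu)$ is $Lf(x)=\sum_{x'}K(x,x')\mu(x')f(x')$.

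**Matrices.** The following matrices are indexed by $\{0\}\cup\Sigma$:

$$C=\frac1\gamma\begin{pmatrix}1&-\iota^T\\ d&S\end{pmatrix},\qquad \Pi=\frac{\mathrm{diag}(1,\pi_1,\dots,\pi_m)}{\pi_0},\qquad \Omega=\frac{\mathrm{diag}(1,\omega_1,\dots,\omega_m)}{\omega_0}.$$

Finally, $J=\mathrm{diag}(1,-1,\dots,-1)$ and $A^\sharp=JA^TJ$.

## 3 Diagonalizing the Edit Kernel

We first show that sums over $\Sigma^*$ reduce to products of small matrices. We then diagonalize one such matrix and lift the result to strings.

### 3.1 Edit Weights and Matrix Products

**Definition (Edit weight).** Let $A$ be a real matrix with $A_{00}\ne0$. Give weight $-A_{0b}/A_{00}$ to inserting $b$, weight $A_{a0}/A_{00}$ to deleting $a$, and weight $A_{ab}/A_{00}$ to turning $a$ into $b$. We define $W_A(x,y)$ as $1/A_{00}$ times the total weight of the scripts from $x$ to $y$.

Thus $p_e(s|x)=W_C(x,s)$. We regard $W_A$ as an infinite matrix. Exchanging input and output gives $W_A^T=W_{A^\sharp}$. If $A=c\,\mathrm{diag}(1,z)$, then $W_A$ is diagonal with entries $z_x/c$.

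**Lemma 1 (Product rule).** *If $\sum_{b\in\Sigma}|A_{0b}B_{b0}|<|A_{00}B_{00}|$, then $W_AW_B=W_{AB}$, and the sums converge absolutely.*

*Proof.* Let $Z_1,\dots,Z_m$ lie in a unital Banach algebra, and let $Z_0=1$. Put $D^A_i=\sum_{j=0}^mA_{ij}Z_j$ and $\phi^A_a=(D_0^A)^{-1}D^A_a$. A script handles each input symbol by a run of insertions followed by one deletion or substitution, and it ends with a run of insertions. Summing the geometric series gives

$$\sum_yW_A(x,y)Z_y=\phi^A_x\,(D_0^A)^{-1}, \tag{2}$$

with absolute convergence whenever $\sum_b|A_{0b}|\,\|Z_b\|<|A_{00}|$.

Now work with power series in noncommuting variables, normed by $\|\sum c_yZ_y\|=\sum|c_y|\eta^{|y|}$. As $\eta\to0$ we have $\|\phi_b^B\|\to|B_{b0}/B_{00}|$. For small $\eta$, we may therefore substitute $\phi^B$ for $Z$ in (2). Since $D_i^A(\phi^B)=(D_0^B)^{-1}D_i^{AB}$, we obtain

$$\sum_yW_A(x,y)\,\phi_y^B(D_0^B)^{-1}=\phi_x^{AB}(D_0^{AB})^{-1}.$$

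Expanding both sides by (2) and comparing coefficients proves the lemma. ∎

### 3.2 The Mercer Decomposition

**Theorem 2 (Spectrum of the edit kernel).** *Let $M=C\Omega C^\sharp\Pi$. There are a real matrix $G=(g_0,\dots,g_m)$ and numbers $\kappa>0$ and $1\ge\theta_1\ge\dots\ge\theta_m\ge0$ such that*

$$MG=G\Lambda,\qquad \Lambda=\kappa\,\mathrm{diag}(1,\theta_1,\dots,\theta_m),\qquad G^TJ\Pi G=J.$$

*The functions $\psi_w=W_G(\cdot,w)$, for $w\in\{1,\dots,m\}^*$, form an orthonormal basis of $L^2(\mu)$, and*

$$L\psi_w=\frac{\theta_w}{\kappa}\psi_w,\qquad K(x,x')=\frac1\kappa\sum_w\theta_w\,\psi_w(x)\psi_w(x').$$

*The column $g_0$ is a positive multiple of $(1,z)$ for some $z\in[0,1]^m$. For $K_\nu$, we can and do take $g_0=\mathbf 1$ and $\kappa=1$.*

*Proof.* **The operator.** Since $\iota_b\le\nu_b$, we have $\sum_b\omega_b\iota_b^2\le\sum_b\iota_b<1$. Lemma 1 then gives $K=W_{C\Omega C^\sharp}$, so $L$ has matrix $W_M$. The kernel $K$ is symmetric and nonnegative, and

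$$\sum_{x'}K(x,x')\mu(x')=\sum_s\omega_0\omega_s\,\nu(s)\,p_e(s|x)\le1.$$

By Schur's test, $L$ is bounded. It is positive semi-definite because $K$ is.

**The small matrix.** Let $z\in[0,1]^m$. By (1), $C^\sharp\Pi(1,z)$ is a positive multiple of some $(1,z')$ with $0\le z'_b\le\nu_b$. Applying $\Omega$ gives a positive multiple of some $(1,z'')$ with $z''\in[0,1]^m$. The matrix $C$ preserves this form, because

$$1-\iota^Tz''\ge\gamma\ge d_a+(Sz'')_a\ge0.$$

Brouwer's theorem therefore yields $z\in[0,1]^m$ and $\kappa>0$ with $M(1,z)=\kappa(1,z)$. For $K_\nu$, we have directly $\Omega C^\sharp\Pi\mathbf1=\mathbf1=C\mathbf1$.

The form $[g,h]=g^TJ\Pi h$ has signature $(1,m)$. The matrix $M$ is self-adjoint for it, since $J\Pi M$ is symmetric. The form is positive at $(1,z)$, which we normalize to get $g_0$. The orthogonal complement of $g_0$ is negative definite and invariant under $M$, so the ordinary spectral theorem supplies $g_1,\dots,g_m$ and real numbers $\theta_i$.

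**Orthonormality.** Let $U=\Pi^{1/2}G$, so that $U^\sharp U=UU^\sharp=I$. The $(0,0)$ entries of these identities read

$$U_{00}^2=1+\sum_{a\ge1}U_{a0}^2=1+\sum_{i\ge1}U_{0i}^2.$$

Hence Lemma 1 applies in both orders, and $W_U^TW_U=W_UW_U^T=I$. Now $W_U(x,w)=\sqrt{\mu(x)}\,\psi_w(x)$. The first identity says that the $\psi_w$ are orthonormal. The second gives Parseval's identity for every point mass, so they are complete.

**Eigenvalues.** The entry $M_{0a}$ is a positive multiple of $-d_a-\sum_b\omega_b\iota_bS_{ab}\le0$. Thus $M_{00}-\sum_a|M_{0a}|z_a=\kappa>0$, and Lemma 1 gives

$$W_MW_G=W_{G\Lambda}=W_GW_\Lambda.$$

This is the eigenvalue equation. All the numbers $\theta_i^j/\kappa$ are eigenvalues of a bounded positive semi-definite operator, so $0\le\theta_i\le1$. Expanding the point masses at $x$ and $x'$ in the basis gives the formula for $K$. ∎

### 3.3 Tractability

After one eigendecomposition of size $m+1$, the usual edit recursion evaluates $\psi_w(x)$ in $O((|x|+1)(|w|+1))$ operations. By Lemma 1, the same recursion evaluates

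$$K^{(t)}(x,x')=\sum_w\theta_w^t\,\psi_w(x)\psi_w(x')=W_{G\,\mathrm{diag}(1,\theta_1^t,\dots,\theta_m^t)\,G^\sharp}(x,x')$$

in quadratic time. So the edit kernel has a bandwidth parameter, and every value $t>0$ gives a valid kernel.

Theorem 2 also shows that $K$ is strictly positive definite exactly when $\det C\neq0$. In that case all $\theta_w$ are positive. Conversely, if $c^TC=0$, then (2) gives $c_0\,p_e(\cdot|\varnothing)+\sum_ac_a\,p_e(\cdot|a)=0$.

### 3.4 Decay of the Eigenvalues

**From now on, we assume that $\det C\ne0$ and that $d_{\min}=\min_ad_a>0$.** Both conditions hold generically. Since $C$ has no zero column and no two equal rows, all $\nu_b$ are positive and $d_{\max}=\max_ad_a<1$. We write $\hat f(w)=\mathbb E_\mu[f\psi_w]$, and we need one lemma for each kernel.

**Lemma 3.** *For $K_e$, we have $\sum_i\theta_i<1$ and $\kappa\le\ell/\gamma^2$. There are $\zeta>1$ and $c$, depending only on $C$ and $\bar\pi$, with the following property. If $|f|\le1$ and $f$ vanishes on strings shorter than $j$, then*

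$$\sum_w\theta_w\hat f(w)^2\le c\,p^{2j}\zeta^{-j}.$$

*Proof.* See Appendix A.1. ∎

For $\delta\in\mathbb R^m$, let $\langle g,\delta\rangle=\sum_{a\in\Sigma}\pi_a\,g(a)\,\delta_a$ and $\|\delta\|_\pi^2=\sum_a\pi_a\delta_a^2$.

**Lemma 4.** *For $K_\nu$, the form $\mathcal E(\delta)=\sum_{i=1}^m(1-\theta_i)\langle g_i,\delta\rangle^2$ satisfies*

$$d_{\min}\|\delta\|_\pi^2\le\ell\,\mathcal E(\delta)\le\frac{\|\delta\|_\pi^2}{1-d_{\max}}.$$

*Moreover, $d_{\min}\le\ell(1-\theta_1)\le1/(1-d_{\max})$ and $\theta_2\le1-d_{\min}$.*

*Proof.* See Appendix A.2. ∎

Thus $\theta_1<1$ for both kernels. We also have $\theta_m\ge\prod_i\theta_i=\det M/\kappa^{m+1}$. Using Lemma 3 for $K_e$, and $\nu_0\ge\gamma\pi_0$ for $K_\nu$, this gives

$$\theta_m\ge(\gamma^{m+1}\det C)^2\,\pi_1\cdots\pi_m. \tag{3}$$

Let $E_w=\log(1/\theta_w)$ and $N(T)=\#\{w:E_w\le T\}$.

**Corollary 5 (Power law).** *Let $\alpha>0$ solve $\sum_i\theta_i^\alpha=1$. For all $T\ge0$,*

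$$e^{\alpha T}\le(m-1)N(T)+1\le(e^T/\theta_m)^\alpha .$$

*Hence the $j$-th largest eigenvalue is $\asymp j^{-1/\alpha}$. For $K_e$, we have $\alpha<1$.*

*Proof.* The counted strings are the internal nodes of a finite full $m$-ary tree, which has $(m-1)N(T)+1$ leaves. The numbers $\theta_w^\alpha$ sum to 1 over the leaves, and each leaf has $\theta_me^{-T}\le\theta_w<e^{-T}$. The last claim follows from Lemma 3. ∎

The same count underlies Zipf's law for random typing (Conrad and Mitzenmacher, 2004).

## 4 Learning Curves for Regular Languages

Let $f:\Sigma^*\to\{-1,1\}$ be the target, and draw $x_1,\dots,x_n$ independently from $\mu$. The true risk is $R(h)=\mathbb E_\mu(h-f)^2$. It bounds the classification error of $\mathrm{sign}\,h$.

By *principal component regression* we mean the estimator

$$h_T=\sum_{E_w\le T}\Big(\frac1n\sum_{j=1}^nf(x_j)\psi_w(x_j)\Big)\psi_w .$$

This is the low-degree algorithm of Linial et al. (1993), run in the edit basis. Put $\mathrm{tail}(T)=\sum_{E_w>T}\hat f(w)^2$. Each empirical coefficient has variance $(1-\hat f(w)^2)/n$, so

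$$\mathbb E\,R(h_T)=\mathrm{tail}(T)+\frac{N(T)-1+\mathrm{tail}(T)}{n}. \tag{4}$$

### 4.1 Coefficients of a Regular Language

Suppose that a complete deterministic automaton computes $f$. Then $f(x)=\tau^TP_x\rho$, where the $P_a$ are its transition matrices. Define

$$D=G_{00}I-\sum_a\pi_aG_{a0}P_a,\qquad \hat P_i=D^{-1}\Big(\sum_a\pi_aG_{ai}P_a-G_{0i}I\Big),\qquad\hat\rho=\pi_0D^{-1}\rho .$$

Apply (2) to $G^\sharp$ with $Z_a=\pi_aP_a$. This is allowed because $\|P_a\|_\infty=1$ and $\sum_a\pi_az_a<1$. We get

$$\hat f(w)=\tau^T\hat P_w\,\hat\rho. \tag{5}$$

So the coefficients are computed by a weighted automaton with the same number of states. When $\mathrm{Re}\,t$ is sufficiently negative, it follows that

$$F(t):=\sum_w\theta_w^{-t}\hat f(w)^2=(\tau\otimes\tau)^T\Big(I-\sum_i\theta_i^{-t}\hat P_i\otimes\hat P_i\Big)^{-1}(\hat\rho\otimes\hat\rho). \tag{6}$$

The right-hand side is meromorphic on $\mathbb C$.

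### 4.2 Convergence Rate

To pass from poles to tails, we use a local form of the Wiener–Ikehara theorem, in the spirit of Graham and Vaaler (1981).

**Lemma 6.** *Let $\sigma$ be a positive measure on $[0,\infty)$. Suppose that its Laplace transform converges for $s>0$ and extends meromorphically near $0$, with a pole of order $k\ge1$ there. Then for some $u>0$, we have $\sigma([T,T+u])\asymp T^{k-1}$ as $T\to\infty$.*

*Proof.* See Appendix A.3. ∎

We also consider *averaged ridge regression*. It averages the $n$ kernel ridge predictors fitted on the first $0,\dots,n-1$ examples, each clipped to $[-1,1]$.

**Theorem 7 (Learning curve).** *Let $f$ be regular and nonconstant. Then (6) has a least real pole $\beta$, and $\beta>0$. If $k$ is its order, then as $n\to\infty$,*

$$\min_T\mathbb E\,R(h_T)\asymp n^{-\frac{\beta}{\alpha+\beta}}(\log n)^{\frac{(k-1)\alpha}{\alpha+\beta}}.$$

*For any $t>\max(\alpha,\beta)$, averaged ridge regression with $K^{(t)}$ and a suitable ridge satisfies the same upper bound. For $K_e$, one can take $t=1$, which is the original kernel up to scale.*

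*Proof.* **The pole.** Suppose that the series $F(t)$ converges for all $t$. Since $\theta_w\le\theta_1^{|w|}$, the function $v\mapsto\sum_w\hat f(w)^2v^{|w|}$ is entire. By (5) it is rational, so it is a polynomial. Hence $f$ is a finite combination of the $\psi_w$.

Fix a string $x$. In (2), the series $\phi_x^G$ has constant term $z_x\in[0,1]$. If $z_x=0$, then $f(x^j)=0$ for large $j$, which is impossible. Otherwise, the binomial theorem gives $f(x^j)=z_x^jQ(j)$ for a polynomial $Q$ and all $j\ge0$. As $|f|=1$, this forces $z_x=1$ and $Q$ constant. So $f(x)=f(\varnothing)$ for all $x$, a contradiction.

The abscissa of convergence $\beta$ is therefore finite. By Landau's theorem, a Dirichlet series with nonnegative coefficients is singular at its abscissa, so $\beta$ is the least real pole. Since the series equals 1 at $t=0$, we have $\beta>0$.

**The rate.** Let $\sigma$ put mass $\theta_w^{-\beta}\hat f(w)^2$ at each $E_w$. Its Laplace transform is $F(\beta-s)$. Applying Lemma 6 and summing over intervals of length $u$ gives, for $t>\beta$,

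$$\mathrm{tail}(T)\asymp T^{k-1}e^{-\beta T},\qquad \sum_{E_w\le T}\theta_w^{-t}\hat f(w)^2=O\big(T^{k-1}e^{(t-\beta)T}\big). \tag{7}$$

By Corollary 5, the two terms of (4) balance when $e^{(\alpha+\beta)T}\asymp n(\log n)^{k-1}$. This gives the stated rate.

**Ridge regression.** We use Corollary 2 of Zhdanov and Kalnishkan (2011). With ridge $\lambda$, Gram matrix $\mathbf K$ and labels in $[-1,1]$, it bounds the cumulative square loss of the successive clipped predictors by

$$\sum_j\big(h(x_j)-f(x_j)\big)^2+\lambda\|h\|_{K^{(t)}}^2+4\log\det(I+\mathbf K/\lambda),$$

for every $h$ in the Hilbert space of the kernel. Take $T$ as above, $\lambda=ne^{-tT}$ and $h=\sum_{E_w\le T}\hat f(w)\psi_w$. By (7), the first two terms have expectation $O(nT^{k-1}e^{-\beta T})$. Hadamard's inequality in feature space, followed by Jensen's inequality, gives the standard bound

$$\mathbb E\log\det(I+\mathbf K/\lambda)\le\sum_w\log\big(1+e^{t(T-E_w)}\big).$$

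This is $O(e^{\alpha T})$ because $t>\alpha$. Dividing by $n$ and using the convexity of $R$ proves the upper bound.

**The case of $K_e$.** We know that $\alpha<1$, so it remains to show that $\beta<1$. Let $0<t<\min(\beta,1)$ and $f_j=f\,1_{\{|x|\ge j\}}$. The Cauchy–Schwarz and Hölder inequalities and Lemma 3 give

$$p^{2j}=(\mathbb E ff_j)^2\le F(t)\sum_w\theta_w^t\hat f_j(w)^2\le F(t)\,(c\,p^{2j}\zeta^{-j})^t\,p^{j(1-t)}.$$

Letting $j\to\infty$ yields $\zeta^t\le p^{t-1}$. This fails for $t$ near 1, so $\beta<1$. ∎

## 5 Influence of the String Length

The constants in Theorem 7 depend on the source. We now fix the transducer and the letter frequencies $\bar\pi$, and let $\ell\to\infty$. In this section, constants do not depend on $\ell$.

### 5.1 Sensitivity to Edits

Let $x^0,\dots,x^r$ be independent strings drawn from $\mu$, and let $a\in\Sigma^r$. For $I\subseteq\{1,\dots,r\}$, let $a_j^I$ be $a_j$ if $j\in I$, and empty otherwise. Define

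$$\Delta_af=\sum_I(-1)^{r-|I|}f(x^0a_1^Ix^1\cdots a_r^Ix^r),\qquad \mathcal I_r(f)=\ell^r\sum_{a\in\Sigma^r}\pi_a\,\mathbb E(\Delta_af)^2 .$$

For instance, $\mathcal I_1(f)/4$ is the expected number of positions whose deletion changes the label.

Let $e_r(w)$ be the $r$-th elementary symmetric polynomial in the numbers $1-\theta_{w_1},\dots,1-\theta_{w_{|w|}}$. The next lemma is an edit analogue of the Fourier formula for total influence (Kahn et al., 1988).

**Lemma 8.** *For $K_\nu$ and every bounded $f$,*

$$d_{\min}^{\,r}\,\mathcal I_r(f)\le\sum_we_r(w)\hat f(w)^2\le(1-d_{\max})^{-r}\,\mathcal I_r(f).$$

*Proof.* Mark $r$ positions of $w$, and write $w=u^0i_1u^1\cdots i_ru^r$. Cut each script in $\psi_w$ at the operations that produce the marked symbols. A marked symbol $i$ comes either from a letter $a$, with weight $g_i(a)$, or from an insertion. Since $[\mathbf1,g_i]=0$, the insertion has weight $-g_i(0)=-\sum_a\pi_ag_i(a)$.

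We also have $\mu(xx')=\ell\mu(x)\mu(x')$ and $\mu(xax')=\pi_a\mu(xx')$. Therefore

$$\hat f(w)=\ell^r\,\mathbb E\Big[\prod_{j=0}^r\psi_{u^j}(x^j)\sum_{a\in\Sigma^r}\pi_a\,g_{i_1}(a_1)\cdots g_{i_r}(a_r)\,\Delta_af\Big].$$

Square this identity and sum over $u^0,\dots,u^r$, using Parseval's identity. Then sum over $i_1,\dots,i_r$ with weights $\prod_j(1-\theta_{i_j})$. We obtain

$$\sum_we_r(w)\hat f(w)^2=\ell^{2r}\,\mathbb E\,\mathcal E^{\otimes r}\big((\Delta_af)_a\big).$$

The $r$-th tensor power of the inequalities in Lemma 4 finishes the proof. ∎

### 5.2 A Dichotomy for Regular Languages

A *terminal component* of an automaton is a strongly connected set of states that no transition leaves. It is *synchronizing* if some word sends all its states to one state. Let $n_f(\varepsilon)$ be the least $n$ such that $\min_T\mathbb E\,R(h_T)\le\varepsilon$.

**Theorem 9 (Long strings).** *Let $0<\varepsilon<1$ and $\ell\to\infty$.*

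1. *With $K_e$, we have $n_f(\varepsilon)\ge e^{\Omega(\ell)}$, uniformly over all $f:\Sigma^*\to\{-1,1\}$.*
2. *With $K_\nu$, if $f$ is regular and every terminal component of its minimal automaton is synchronizing, then $n_f(\varepsilon)\le\ell^{O(\log(2/\varepsilon))}$.*
3. *With $K_\nu$, every other regular $f$ has $n_f(\varepsilon)=\ell^{\Theta(\ell)}$ for each sufficiently small fixed $\varepsilon$.*

*Proof.* Let $T_\varepsilon$ be the least $T\ge 0$ with $\mathrm{tail}(T)\le\varepsilon$. By (4),

$$N(T_\varepsilon)-1\le n_f(\varepsilon)\le\lceil2N(T_{\varepsilon/2})/\varepsilon\rceil .$$

By (3), $\theta_m$ is bounded away from 0. In view of Corollary 5, it is therefore enough to estimate $\alpha$ and $T_\varepsilon$.

**Part 1.** Since $m\theta_m^\alpha\le1$, the exponent $\alpha$ is bounded away from 0. Fix $0<\eta<1-\varepsilon$, and let $T=\frac12\eta\ell\log\zeta$. The part of $f$ on strings shorter than $\eta\ell$ has squared norm at most $\eta+o(1)$. By Lemma 3, the projection of the remaining part on $\{\psi_w:E_w\le T\}$ has squared norm at most $ce^T\zeta^{-\eta\ell}=o(1)$. Hence $\mathrm{tail}(T)\ge1-\eta-o(1)>\varepsilon$, and $T_\varepsilon=\Omega(\ell)$.

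**Two estimates for $K_\nu$.** First, $\alpha\asymp\log\ell$. Indeed, $1-\theta_1^\alpha=\sum_{i\ge2}\theta_i^\alpha$, so Lemma 4 gives

$$\theta_m^\alpha\le\alpha\log(1/\theta_1)=O(\alpha/\ell).$$

Thus $\alpha=\Omega(\log\ell)$. Once $\alpha\ge1$, the same identity gives $d_{\min}/\ell\le m(1-d_{\min})^\alpha$, so $\alpha=O(\log\ell)$.

Second, for $0\le t\le1$, convexity gives $\theta_i^{-t}\le1+t(1-\theta_i)/\theta_m$. Multiply over the symbols of $w$ and apply Lemma 8. For some constant $c'$, we get

$$e^{tT}\,\mathrm{tail}(T)\le\sum_w\theta_w^{-t}\hat f(w)^2\le1+\sum_{r\ge1}(c't)^r\,\mathcal I_r(f). \tag{8}$$

**Part 2.** By concatenation, there is a nonempty word $u$ that sends every state into a terminal component and collapses each terminal component to one state. Any string with $u$ as a factor does the same. A random string avoids $u$ with probability at most

$$\pi_0\sum_{j\ge0}(1-\bar\pi_u)^{\lfloor j/|u|\rfloor}=O(1/\ell).$$

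Suppose that two blocks $x^i$ and $x^j$ contain $u$, with $i<j$. After $x^i$, the automaton is in a terminal component. Its state after $x^j$ therefore does not depend on whether $a_j$ is present, and $\Delta_af=0$.

So $\Delta_af\neq0$ requires at least $r$ of the $r+1$ blocks to avoid $u$. Since $|\Delta_af|\le2^r$, we get $\mathcal I_r(f)\le(r+1)\,O(1)^r$. Taking a small constant $t$ in (8) yields $T_\varepsilon=O(\log(2/\varepsilon))$.

**Part 3.** We always have $\mathcal I_r(f)\le(4\ell)^r$. Taking $t=1/(8c'\ell)$ in (8) gives $T_\varepsilon=O(\ell)$, which proves the upper bound.

For the lower bound, we first show that $\mathcal I_1(f)=\Omega(\ell)$. Let $\mathcal Q$ be a terminal component that is not synchronizing. Following Culik et al. (2002), write $q\sim q'$ if for every word $u$ there is a word $v$ with $quv=q'uv$. This is an equivalence relation. If $q\sim qa$ held for all $q\in\mathcal Q$ and all letters $a$, then all states of $\mathcal Q$ would be equivalent. Merging them two at a time would synchronize $\mathcal Q$.

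Hence some pair $(q,qa)$ leads to a pair that can never be merged. From that pair, the automaton on pairs reaches a terminal component with no pair of equal states. By minimality, this component contains a pair with different labels.

Now, $\mu$ weights the $j$-step transition probabilities of the letter-driven Markov chain by $(1-p)p^j$. These Abel means have a positive limit at each reachable recurrent state. Therefore, with probability bounded away from 0, the block $x^0$ leads to $q$ and the block $x^1$ leads from $(q,qa)$ to different labels. This proves that $\mathcal I_1(f)=\Omega(\ell)$.

Finally, draw $w$ with probability $\hat f(w)^2$. By Lemma 8, $e_1(w)$ has mean $\Omega(\ell)$. Since $e_1^2\le e_1+2e_2$, its second moment is $O(\ell^2)$. By the Paley–Zygmund inequality, $e_1(w)=\Omega(\ell)$ with probability bounded away from 0. As $E_w\ge e_1(w)$, we conclude that $T_\varepsilon=\Omega(\ell)$ for small $\varepsilon$. ∎

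## 6 Discussion

**Which languages are easy.** Strongly connected aperiodic automata are synchronizing (Trahtman, 2007), so Part 2 covers every star-free language. This includes all Boolean combinations of the prefix, suffix and factor patterns that Bellet (2012, Chapter 5) finds discriminative for English and French words. Counting a letter modulo an integer greater than 1 falls under Part 3.

**An example.** Suppose that each symbol is deleted with probability $d\in(0,1)$ and copied otherwise. For $K_\nu$, the formulas of Appendix A.2 give

$$\theta_1=\frac{1-d}{1-pd},\qquad\theta_2=\dots=\theta_m=1-d .$$

For the language "ends with a given letter", (5) gives $\hat f(i1^j)^2=p^j\hat f(i)^2$, and all other coefficients with $w\ne\varnothing$ vanish. For "has even length", only the $\hat f(1^j)^2$ are nonzero, and they have ratio $4p/(1+p)^2$. Hence

$$\beta_{\text{last letter}}=\frac{\log p}{\log\theta_1}\to\frac{1-d}{d},\qquad \beta_{\text{parity}}=\frac{\log\big(4p/(1+p)^2\big)}{\log\theta_1}\sim\frac{1-d}{4d\,\ell}.$$

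**Scope.** The closed forms require a memoryless source. By the min–max principle, the power law also holds for any source whose ratio to $\mu$ lies between two positive constants. Our lower bounds concern the square loss of $h_T$. They do not apply to every learner or to the classification error, so they do not conflict with the accuracy reported for $K_e$ in support vector machines.

## 7 Conclusion

We showed that one matrix of size $|\Sigma|+1$ determines all the principal components of the marginalized edit kernel. The resulting basis maps automata to weighted automata and relates frequency to sensitivity under edits. It yields exact learning curves for regular languages, and shows that dividing by the output probabilities can turn an exponential sample size into a polynomial one.

One perspective is to treat sources and transducers with memory, such as models with affine gap costs. Another is to learn the edit probabilities by optimizing the exponent $\beta/(\alpha+\beta)$, which can now be computed from them.

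## Appendix A: Proofs

### A.1 Proof of Lemma 3

We have $\kappa^{-1}\sum_w\theta_w=\mathbb E\,K_e(x,x)\le1$, so $\sum_i\theta_i<1$. Testing $L$ on the point mass at $\varnothing$ gives $\kappa^{-1}\ge\pi_0K_e(\varnothing,\varnothing)\ge\pi_0\gamma^2$.

As in (1), if $\zeta\bar\pi^Td<1$, then

$$\sum_x\zeta^{|x|}\bar\pi_x\,p_e(s|x)=\frac{\gamma}{1-\zeta\bar\pi^Td}\prod_{i=1}^{|s|}\frac{\iota_{s_i}+\zeta(S^T\bar\pi)_{s_i}}{1-\zeta\bar\pi^Td}.$$

At $\zeta=1$, the $m\ge2$ possible factors are positive and sum to 1. So they are all at most 1 for some $\zeta>1$, and the left-hand side is then bounded by a constant $c_0$ independent of $s$.

It follows that the joint probability $\Pr[|x|\ge j,\ s]$ is at most $c_0\pi_0(p/\zeta)^j$. Its sum over $s$ is $p^j$. Therefore

$$\sum_w\theta_w\hat f(w)^2=\kappa\,\mathbb E[fLf]\le\kappa\sum_s\Pr[|x|\ge j,\ s]^2\le c_0\gamma^{-2}p^{2j}\zeta^{-j}.\qquad∎$$

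### A.2 Proof of Lemma 4

Theorem 2 gives $GJG^T=\Pi^{-1}J$ and $G\Lambda JG^T=C\Omega JC^T$. Evaluate both quadratic forms at $(0,\pi_1\delta_1,\dots,\pi_m\delta_m)$. The first identity yields

$$\mathcal V(\delta):=\sum_{i=1}^m\langle g_i,\delta\rangle^2=\langle\mathbf1,\delta\rangle^2+\pi_0\|\delta\|_\pi^2 .$$

Subtracting the first from the second and using (1) yields

$$\ell\,\mathcal E(\delta)=\|\delta\|_\pi^2+\frac{\langle d,\delta\rangle^2}{\gamma(1-\pi^Td)}-\frac1\gamma\sum_b\frac{(\sum_a\pi_aS_{ab}\delta_a)^2}{\iota_b+(S^T\pi)_b}.$$

By Cauchy–Schwarz, the sum over $b$ is at most $\sum_a\pi_a(\gamma-d_a)\delta_a^2$, which gives the lower bound. Since $d_{\max}\le\gamma$, the middle term is at most $\frac{d_{\max}}{1-d_{\max}}\|\delta\|_\pi^2$, which gives the upper bound.

The form $\mathcal V$ is positive definite, and the $1-\theta_i$ are the eigenvalues of $\mathcal E$ relative to it. We have $\mathcal V(\delta)\le\|\delta\|_\pi^2$, with equality at $\delta=\mathbf1$. On the hyperplane $\langle\mathbf1,\delta\rangle=0$, we have $\mathcal V(\delta)=\pi_0\|\delta\|_\pi^2$. The min–max principle now gives the bounds on $\theta_1$ and $\theta_2$. ∎

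### A.3 Proof of Lemma 6

The principal part at 0 is the Laplace transform of a polynomial $Q$ of degree $k-1$, with leading coefficient $c_0>0$. Let $g$ be the remainder, which is analytic on some disc $|s|<2\eta$.

Choose a Schwartz function $\chi\ge0$ of integral 1 that is positive on $[-1,1]$ and has Fourier transform $\tilde\chi$ supported in $[-\eta,\eta]$. A suitably dilated and normalized square of a real band-limited Schwartz function will do. For small $s>0$,

$$\int_0^\infty\chi(T-E)\,e^{-sE}\,\big(d\sigma(E)-Q(E)\,dE\big)=\frac1{2\pi}\int\tilde\chi(\xi)\,e^{i\xi T}g(s+i\xi)\,d\xi .$$

Let $s\downarrow0$, using monotone convergence for the term in $\sigma$. The Riemann–Lebesgue lemma then gives $(\chi*\sigma)(T)\sim c_0T^{k-1}$.

Positivity of $\chi$ implies that $\sigma([T,T+1])=O((1+T)^{k-1})$, which is the upper bound. By this bound and the decay of $\chi$, we can fix $u$ so that the region $|E-T|>u/2$ contributes at most $c_0T^{k-1}/2$ to the convolution for large $T$. The remaining interval must have mass $\Omega(T^{k-1})$. ∎
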